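# A Bernstein–von Mises theorem for Bayesian PINN with Gaussian weights and smooth solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limiting law, in total variation, of the posterior that a Bayesian physics-informed neural network (PINN) assigns to the coefficients of a partial differential equation. The equation is linear in its coefficients, which are assumed identifiable. The network is a tanh network of any fixed depth and any polynomial width, with Gaussian priors on all weights. The solution is analytic, or sufficiently smooth if the first layer is rescaled by a small power of the sample size $n$. Let $\lambda\in[n^\epsilon,n^{2-\epsilon}]$ be the weight of the physics loss. If $\lambda/n$ has a finite positive limit, the posterior is asymptotically normal at the rate $n^{-1/2}$, and its credible intervals are strictly conservative. The equation may be nonlinear or ill-posed, and boundary conditions may be absent. If $\lambda/n\to0$, the limit is the Gaussian proposed by Sun, Mukherjee and Atchadé. If $\lambda/n\to\infty$ and the linearized problem is stable with smooth sensitivities, the posterior is efficient and its intervals have exact asymptotic coverage. No debiasing is used. For a one-dimensional diffusion equation with $\lambda\propto n$ and sufficiently wide networks, we also find where the theorem breaks down. With first-layer scale $n^r$, it holds for $r<1/2$, while coverage tends to zero for $1/2<r<1$.

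**Keywords.** physics-informed neural network, inverse problems, Bernstein–von Mises theorem, Bayesian deep learning, frequentist coverage

## 1. Introduction

This paper asks whether the error bars that a Bayesian PINN reports for the coefficients of a differential equation are correct. Let $\Omega\subset\mathbb R^m$ be a bounded Lipschitz domain with uniform probability measure $\nu$. Following Sun, Mukherjee and Atchadé [14], we study

$$\mathcal H_0u+\theta^{\mathsf T}\mathcal H_1u=f,\qquad \mathcal Bu=0,\tag{1.1}$$

where $f$ is known and $\theta\in\mathbb R^d$ is unknown. The operator $\mathcal H_0$ and the $d$ components of $\mathcal H_1$ have the form $u\mapsto F(x,(D^ku(x))_{|k|\le\tau})$ with $F\in C^\infty$.

The map $\mathcal B$ encodes whatever initial or boundary information is available, and may be zero. It is a continuous affine map from $\mathcal X=C^\tau(\bar\Omega)$ to the bounded measurable functions on a probability space with measure $\nu_b$. The residual is

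$$\mathcal R(\theta,u)=(\mathcal H_0u+\theta^{\mathsf T}\mathcal H_1u-f,\ \mathcal Bu)\in\mathbb H:=L^2(\nu)\times L^2(\nu_b).$$

**Example 1.1 (Heat equation).** The test problem of [14] is $u_t-\theta u_{xx}=0$ on $(0,1)\times(0,\pi)$, with $u(0,x)=\sin x$ and $u(t,0)=u(t,\pi)=0$. Its solution is $e^{-\theta t}\sin x$.

**H1.** *The data $\mathcal D$ consist of $(s_i,Y_i)$, $i\le n$, where $Y_i=u_\star(s_i)+\sigma\xi_i$. The variables $s_i\sim\nu$ and $\xi_i\sim\mathbf N(0,1)$ are independent, and $\sigma>0$ is known. The pair $(\theta_\star,u_\star)$ solves (1.1), and the matrix $\Sigma_\star=\int(\mathcal H_1u_\star)(\mathcal H_1u_\star)^{\mathsf T}d\nu$ is positive definite.*

The PINN approach [13] represents $u$ by a network $u_{W,a}$, with hidden weights $W$ and output weights $a$. Its Bayesian version [18] uses the posterior

$$\Pi(d\theta,dW,da\mid\mathcal D)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n(Y_i-u_{W,a}(s_i))^2-\frac\lambda2|\mathcal R(\theta,u_{W,a})|^2\Big)\Pi_0(d\theta,dW,da).\tag{1.2}$$

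We write $\Pi^{(\theta)}$ for its $\theta$-marginal.

For a sparse prior, [14] shows that $\Pi^{(\theta)}$ approaches $\mathbf N(\theta_\star,\Sigma_\star^{-1}/\lambda)$ in Wasserstein distance at a nonparametric rate. That rate is too slow to determine the shape of the posterior or the coverage of its intervals. The simulations in [14], with $\lambda=n$, show a nearly Gaussian posterior that stays away from this target in total variation. The actual limit is left open.

### 1.1. Main contributions

Theorem 2.2 gives the limit of $\Pi^{(\theta)}$ in total variation for deep tanh networks with Gaussian weights. It assumes H1, polynomial width, $n^\epsilon\le\lambda\le n^{2-\epsilon}$, and a solution that is analytic or sufficiently smooth (H2 and H3 below). There are three regimes.

| Physics weight | Limit of $\Pi^{(\theta)}$ | Limiting coverage | Further assumption |
|---|---|---|---|
| $\lambda/n\to0$ | $\mathbf N(\theta_\star,\Sigma_\star^{-1}/\lambda)$ | one | none |
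| $\lambda/n\to\gamma\in(0,\infty)$ | $\mathbf N(\hat\theta_\gamma,I_\gamma^{-1}/n)$ | above nominal | none |
| $\lambda/n\to\infty$ | $\mathbf N(\hat\theta_\infty,I_\infty^{-1}/n)$ | nominal | linearized stability, smooth sensitivities |

The matrix $I_\gamma$ is given by a variational formula, and $I_\infty$ is the Fisher information of the model in which the equation is solved exactly. The theorem also covers the posterior used in computation, where the physics loss is averaged over random collocation points. For $\lambda=O(n)$, it suffices to take $n^\epsilon$ such points.

Two further results show why the prior matters. For a one-dimensional diffusion equation and sufficiently wide networks, the normal limit holds when the first-layer scale is polynomially below $\sqrt n$. It fails when that scale is $n^r$ with $1/2<r<1$ (Theorem 3.1). With the sparse prior of [14], coverage can tend to zero even for $u'=\theta$ (Proposition 3.2).

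The proof has two main ingredients.

1. *Approximation by random hidden layers.* With overwhelming prior probability, the last hidden layer spans every band-limited function up to a superpolynomially small error, using small coefficients (Proposition A.3). This holds for widths far below $n$, and we never pass to an infinite-width limit.
2. *A comparison for Gaussian mixtures.* Given the hidden weights drawn from the posterior, frequentist second moments at the center of the prior are bounded by Bayesian ones (Lemma A.6). This removes any regularity requirement on the least favorable direction when $\lambda=O(n)$. For a general equation that direction is only known to be in $L^2$.

### 1.2. Related work

Besides [14], the closest work is by Atchadé and Mukherjee [2]. They obtain root-$n$ inference and a Bernstein–von Mises theorem after replacing (1.2) by a debiased quasi-posterior. They work under finite Sobolev smoothness and allow nonlinear dependence on $\theta$. Our results concern (1.2) itself. We know of no earlier result that identifies its limit at the scale $n^{-1/2}$.

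Zhao and Lu [19] prove contraction rates for Bayesian PINNs in elliptic forward problems. Gaudlitz and Wang [7] prove function-space Bernstein–von Mises theorems for Gaussian series priors, given noisy values of a stable differential operator applied to $u$. Penalized spline methods are older relatives of PINNs [17], and a strong penalty is known to give efficient point estimates for ordinary differential equations [12].

Alberts and Bilionis [1] and Obermayr and Peharz [11] stress the $\theta$-dependent normalizing constant implicit in (1.2). Using a Laplace approximation and experiments, [11] predicts a bias that grows with the number of constrained network directions. Theorem 3.1 proves this effect in an example and finds its threshold.

Semiparametric Bernstein–von Mises theorems are usually proved by a change of measure under a no-bias condition [5, 6]. We use that method for Theorem 3.1. Wang and Ročková [15] apply it to deep networks by conditioning on the hidden layers, an idea that we also use; see also [10]. Proposition A.3 uses the small-ball method of [9] and is related to random-feature quadrature [3]. Lemma A.6 rests on the Brascamp–Lieb inequality [4].

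### 1.3. Outline of the paper

The network, the prior and the notation are specified next. Section 2 states the limit theorem, Section 3 gives the two failure results, and Section 4 works out examples. The proofs are in the appendices.

### 1.4. The function class

Fix a number $L\ge1$ of hidden layers, each of width $p=p_n$, and a scale $R=R_n\ge1$. Set

$$\phi^{(1)}_j(x)=\tanh\big(R(w^{(1)}_j\cdot x+b_j^{(1)})\big),\qquad \phi_j^{(k+1)}=\tanh\Big(b_j^{(k+1)}+\frac1{\sqrt p}\sum_{i=1}^pw_{ji}^{(k+1)}\phi_i^{(k)}\Big),$$

$$u_{W,a}=a_0+\sum_{j=1}^pa_j\phi_j^{(L)}.$$

Here $W$ collects all the $w$'s and $b$'s. The standard choice is $R=1$. Larger values put higher frequencies in the first layer.

### 1.5. The prior distribution $\Pi_0$

Under $\Pi_0$, all coordinates of $\theta$, $W$ and $a$ are independent standard normal variables. The factor $p^{-1/2}$ appears between hidden layers but not in the output layer, and the proof uses this.

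### 1.6. Notation

The norms $|\cdot|$, $|\cdot|_2$ and $\|\cdot\|_{\mathcal X}$ are those of $\mathbb H$ (or Euclidean space), $L^2(\nu)$ and $\mathcal X$. An inner product of two vectors of functions is the matrix of their pairwise inner products. We write $\mathbb P_n$ for the empirical measure of the $s_i$, $\preceq$ for the order of symmetric matrices, and $\Phi$ for the standard normal distribution function. The domain lies in a fixed cube $Q$, which we take to be $[-1,1]^m$ for brevity. Elements of $\mathcal X$ are restrictions of functions in $C^\tau(\mathbb R^m)$. Constants $c,C$ may change from line to line.

## 2. A Bernstein–von Mises theorem for the $\theta$-marginal

**H2.** *For a fixed $\epsilon\in(0,1)$, we have $n^\epsilon\le p\le n^{1/\epsilon}$ and $n^\epsilon\le\lambda\le n^{2-\epsilon}$. Also $R=n^r$ for a fixed $r\in[0,r_0]$, where $r_0=r_0(\epsilon,m,L,\tau)>0$ is supplied by the proof.*

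When $r=0$, we call a function *admissible* if it is real-analytic near $\bar\Omega$. When $r>0$, we call it admissible if it is the restriction of a function in the Sobolev space $H^\beta(\mathbb R^m)$, with $\beta=2\tau+m+2/r$.

**H3.** *The solution $u_\star$ is admissible.*

Let $\mathcal L:\mathcal X\to\mathbb H$ and $G:\mathbb R^d\to\mathbb H$ be the derivatives of $\mathcal R$ in $u$ and $\theta$ at the truth. Thus $Gv=(v^{\mathsf T}\mathcal H_1u_\star,0)$. For $0<\gamma<\infty$, define $I_\gamma$ by

$$v^{\mathsf T}I_\gamma v=\inf_{h\in\mathcal X}\big\{\sigma^{-2}|h|_2^2+\gamma|\mathcal Lh+Gv|^2\big\}.\tag{2.1}$$

In $L^2(\nu)\times\mathbb H$, project $(0,\sqrt\gamma\,Ge_j)$ onto the orthogonal complement of $\{(h/\sigma,\sqrt\gamma\,\mathcal Lh):h\in\mathcal X\}$. Write the projection as $(\psi_j/\sigma,\chi_j/\sqrt\gamma)$, and put $J_\gamma=\sigma^{-2}\langle\psi,\psi\rangle$. The normal equations give

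$$\sigma^{-2}\langle\psi,h\rangle+\langle\chi,\mathcal Lh\rangle=0\quad(h\in\mathcal X),\qquad I_\gamma=\langle\chi,G\rangle=J_\gamma+\gamma^{-1}\langle\chi,\chi\rangle.\tag{2.2}$$

**Lemma 2.1.** *Under H1 and H3, $0\preceq J_\gamma\prec I_\gamma\preceq\gamma\Sigma_\star$. Moreover, $I_\gamma=\gamma\Sigma_\star$ if and only if $\langle Gv,\mathcal Lh\rangle=0$ for all $v$ and $h$.*

*Proof.* Since $u_\star\in C^{2\tau}$, the interior part of $\mathcal L$ has $C^\tau$ coefficients. For $\zeta\in C_c^\infty(\Omega)$, integration by parts therefore gives $\langle(\zeta,0),\mathcal Lh\rangle=\langle\mathcal L^*\zeta,h\rangle$, with $\mathcal L^*\zeta$ bounded.

If $v^{\mathsf T}I_\gamma v=0$, there are $h_k\to0$ in $L^2$ with $\mathcal Lh_k\to-Gv$. Testing against $\zeta$ gives $Gv=0$, so $v=0$. Hence $I_\gamma\succ0$. By (2.2), $v^{\mathsf T}\chi\ne0$ for $v\ne0$, so $J_\gamma\prec I_\gamma$. The remaining claims follow by taking $h=0$ in (2.1) and writing the condition for it to be a minimizer. ∎

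The next assumption is used only when $\lambda/n\to\infty$.

**H4.** *We have $|h|_2\le C|\mathcal Lh|$ for all $h\in\mathcal X$. There are admissible functions $\psi_1,\dots,\psi_d$ with $\mathcal L\psi_j+Ge_j=0$.*

For $\gamma=\infty$ we use this $\psi$ and set $I_\infty=J_\infty=\sigma^{-2}\langle\psi,\psi\rangle$, which is positive definite by H1. The stability estimate and the Riesz theorem provide $\chi$ satisfying (2.2), with $\gamma^{-1}=0$. If $\theta\mapsto u_\theta$ is differentiable in $\mathcal X$, then $\psi=\nabla_\theta u_\theta$, and $I_\infty$ is the Fisher information of the model $Y=u_\theta(s)+\sigma\xi$.

For $0<\gamma\le\infty$, put

$$\hat\theta_\gamma=\theta_\star+\frac1{n\sigma^2}I_\gamma^{-1}\sum_{i=1}^n\psi(s_i)\big(Y_i-u_\star(s_i)\big).$$

By the central limit theorem, $\sqrt n(\hat\theta_\gamma-\theta_\star)$ converges in law to $\mathbf N(0,I_\gamma^{-1}J_\gamma I_\gamma^{-1})$.

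**Theorem 2.2.** *Assume H1–H3. The following limits hold in probability.*

*(a) If $\lambda/n\to0$, then $\|\Pi^{(\theta)}-\mathbf N(\theta_\star,\Sigma_\star^{-1}/\lambda)\|_{\rm tv}\to0$.*

*(b) If $\lambda/n\to\gamma\in(0,\infty)$, then $\|\Pi^{(\theta)}-\mathbf N(\hat\theta_\gamma,I_\gamma^{-1}/n)\|_{\rm tv}\to0$.*

*(c) If $\lambda/n\to\infty$ and H4 holds, then $\|\Pi^{(\theta)}-\mathbf N(\hat\theta_\infty,I_\infty^{-1}/n)\|_{\rm tv}\to0$.*

*The same limits hold if, in (1.2), $\nu$ and $\nu_b$ are each replaced by the empirical measure of $N\ge n^\epsilon(1+\lambda/n)^2$ independent draws, independent of the data.*

The proof is in Appendix A. Parts (a) and (b) require no uniqueness or stability for (1.1), and no solvability for $\theta\ne\theta_\star$.

**Corollary 2.3.** *In the setting of Theorem 2.2, fix $w\in\mathbb R^d\setminus\{0\}$ and $z>0$. Consider the equal-tailed credible interval for $w^{\mathsf T}\theta$ of level $2\Phi(z)-1$. Its coverage tends to $1$ in case (a), to $2\Phi(z)-1$ in case (c), and to*

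$$2\Phi\left(z\sqrt{\frac{w^{\mathsf T}I_\gamma^{-1}w}{w^{\mathsf T}I_\gamma^{-1}J_\gamma I_\gamma^{-1}w}}\right)-1>2\Phi(z)-1$$

*in case (b), where $\Phi(\infty)=1$. The limits are unchanged if the data are generated by solutions $(\theta_\star+v/\sqrt n,\ u_\star+h_n/\sqrt n)$ of (1.1), with $h_n$ convergent in $\mathcal X$.*

*Proof.* The first statement follows from Theorem 2.2, Lemma 2.1 and the limit law of $\hat\theta_\gamma$. The local alternatives are contiguous, so the total variation limits persist under them. The limit $h$ of $h_n$ satisfies $\mathcal Lh+Gv=0$. By Le Cam's third lemma and (2.2), the limit law of $\sqrt n(\hat\theta_\gamma-\theta_\star)$ is shifted by $I_\gamma^{-1}\sigma^{-2}\langle\psi,h\rangle=v$, which matches the shift of the true coefficient. In case (a), that shift is $o(\lambda^{-1/2})$. ∎

**Remark 2.4.** In case (b), the target $\mathbf N(\theta_\star,\Sigma_\star^{-1}/\lambda)$ of [14] is a total variation limit only in the degenerate case of Lemma 2.1. Otherwise its covariance is too small, because it ignores the uncertainty about $u$. For the Gaussian prior, this proves the phenomenon observed numerically in [14]. The posterior is nevertheless centered at a root-$n$ consistent statistic with no asymptotic bias.

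**Remark 2.5.** We have not optimized $r_0$, so the finite smoothness required by H3 is high. Finding the minimal smoothness remains open.

## 3. When the Gaussian limit fails

Some bound on $R$ is necessary. Consider

$$\theta u''+2=0\ \text{ on }(0,1),\qquad u(0)=u(1)=0,\qquad\theta_\star=1,\quad u_\star=x(1-x),\tag{3.1}$$

with boundary penalty $u(0)^2+u(1)^2$.

**Theorem 3.1.** *In (3.1), assume H1 and let $\lambda=\gamma n$ and $R=n^r$, with $0<\gamma<\infty$ and $0<r<1$ fixed. There is $b_0=b_0(L)$ such that the following hold whenever $n^{b_0}\le p\le n^b$ for a fixed $b$.*

*(a) If $r<1/2$, then $\|\Pi^{(\theta)}-\mathbf N(\hat\theta_\gamma,I_\gamma^{-1}/n)\|_{\rm tv}\to0$ in probability.*

*(b) If $r>1/2$, there are $c,C>0$ such that*

$$\Pi\big(c\,n^{r-1}\le\theta_\star-\theta\le n^{r-1}(\log n)^C\mid\mathcal D\big)\to1$$

*in probability. In particular, every equal-tailed interval of fixed level has coverage tending to zero.*

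The proof is in Appendix B. In case (b) it shows that a posterior draw underestimates the diffusivity by $(1+o(1))\mathcal E/(nI_\gamma)$, where $\mathcal E=\lambda|\theta u''+2|_2^2$ is the weighted physics loss of that draw.

Our departure from the prior of [14] is also needed. That prior makes each of the $q$ network weights nonzero independently, with probability at most $q^{-2}$.

**Proposition 3.2.** *Consider $u'=\theta$ on $(0,1)$, with $\mathcal B=0$ and a standard normal prior on $\theta$. Use the sparse prior of [14] on a tanh network with $q\to\infty$, and let $\lambda/n\to\gamma\in(0,\infty]$. Suppose that $\theta_\star=v/\sqrt n$ and $u_\star=\theta_\star x$, with $|v|>z/\sqrt\gamma$. Then the equal-tailed interval of level $2\Phi(z)-1$ has coverage tending to zero.*

*Proof.* First let $u_\star=0$. The integral of $\exp(-\lambda|u'-\theta|_2^2/2)$ against the prior of $\theta$ is largest at $u=0$. Likelihood ratios have mean one. Hence the expected posterior probability that some weight is nonzero is at most its prior odds, which are at most $1/(q-1)$. So $\Pi^{(\theta)}$ is within $o_P(1)$ of $\mathbf N(0,(1+\lambda)^{-1})$ in total variation. By contiguity, this remains true when $u_\star=vx/\sqrt n$. The interval then misses $v/\sqrt n$ with probability tending to one. ∎

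## 4. Illustration

**The heat equation.** In Example 1.1 with $\theta_\star>0$, the solution is analytic and $\Sigma_\star>0$. Parts (a) and (b) of Theorem 2.2 therefore apply with $R=1$, with or without an $L^2$ penalty on the initial and boundary data. The choice $h=t$ gives $\langle G,\mathcal Lh\rangle>0$, so $I_\gamma<\gamma\Sigma_\star$.

With that penalty, H4 holds with $\psi=-tu_\star$. To verify stability, solve $-z_t-\theta_\star z_{xx}=h$ with zero terminal and lateral data. The $L^2$ norms of $z$, of $z(0,\cdot)$ and of the lateral traces of $z_x$ are at most $C|h|_2$. Integration by parts then gives $|h|_2^2\le C|h|_2|\mathcal Lh|$. Thus $\lambda=n$ gives conservative intervals, and $\lambda=n^{3/2}$ gives efficient intervals with exact asymptotic coverage.

**Nonlinear equations.** For Burgers' equation $u_t+\theta_1uu_x-\theta_2u_{xx}=0$, parts (a) and (b) apply at any admissible solution for which $uu_x$ and $u_{xx}$ are linearly independent. The sign of $\theta_2$ plays no role, and no boundary data are needed.

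**A closed form.** For $u'=\theta$ on $(0,1)$ with $\mathcal B=0$, put $k=1/(\sigma\sqrt\gamma)$. Solving (2.1) gives

$$\psi(x)=\frac{\sinh(k(x-\frac12))}{k\cosh(k/2)},\qquad I_\gamma=\gamma\Big(1-\frac2k\tanh\frac k2\Big).$$

As $\gamma\to0$, we have $I_\gamma\sim\gamma\Sigma_\star$. As $\gamma\to\infty$, $I_\gamma$ tends to $1/(12\sigma^2)$, the information for the slope of a line with unknown intercept.

## Appendix A. Proof of Theorem 2.2

Put $\ell=\log n$ and $\mathsf M=R\exp(\ell^{11/12})$. The letter $\mathsf e$ denotes a deterministic quantity that is $O(n^{-A})$ for every $A$. The exponent in a bound of the form $\mathsf M^C$ or $\mathsf T^C$ depends only on $m,L,\tau$. Throughout, $n$ is large. Sections A.1–A.3 hold for any $1\le R\le n$, with $p$ bounded by a fixed power of $n$.

A real function is *band-limited with mass $\|\mu\|$* if it equals

$$\int_{|\omega|\le R\ell^{5/4}}e^{i\omega\cdot x}\mu(d\omega)$$

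for a complex measure $\mu$ of total variation $\|\mu\|$.

Every admissible function is within $Cn^{-2}$ in $\mathcal X$ of a band-limited function of bounded mass. For $r>0$, truncate the Fourier integral. The error is $O(R^{-(\beta-\tau-m/2)})$. For $r=0$, first multiply by a Gevrey cutoff of order $9/8$, so that the Fourier transform is $O(\exp(-c|\omega|^{8/9}))$, and then truncate. Similarly, any fixed function in $C_c^\infty(\mathbb R^m)$ is approximated to within $o(1)$.

### A.1. Two facts about analytic functions

Let $U(\rho)$ be the set of complex vectors whose coordinates are all at distance less than $\rho$ from $[-1,1]$.

**Lemma A.1.** *Let $F$ be holomorphic and bounded by a fixed constant on $U(\rho)\subset\mathbb C^k$, where $n^{-C}\le\rho\le1$.*

*(i) If $K\ge\ell^2/\rho$, the Chebyshev series of $F$, truncated at degree $K$ in each variable, is within $\mathsf e$ of $F$ in $C^\tau([-1,1]^k)$.*

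*(ii) If $F$ is real on $[-1,1]^k$, then $|F|\ge\frac12\sup_{[-1,1]^k}|F|-\mathsf e$ on a subcube of side $c\rho^2\ell^{-4}$.*

*Proof.* By Bernstein's estimate, the Chebyshev coefficient of index $j$ is $O((1+\rho/2)^{-|j|})$. The $C^\tau$ norms of the Chebyshev polynomials grow polynomially, which gives (i). For (ii), apply Markov's inequality $\|\partial_iP\|_\infty\le K^2\|P\|_\infty$ to the truncation $P$ of degree $K=\lceil\ell^2/\rho\rceil$. ∎

**Lemma A.2.** *Let $1\le Y\le n^C$ and $B=Y+2\ell^{1/3}$. Let $\varphi(y)=y$, or $\varphi(y)=e^{i\kappa y}$ with real $|\kappa|\le\ell^{11/12}$. There is a function $c$ on $[-B,B]$ such that*

$$\int|c|\le B^2e^{2\ell^{11/12}},\qquad\sup_{|y|\le Y}\Big|\varphi(y)-\int_{-B}^Bc(b)\tanh(y+b)\,db\Big|\le\mathsf e.$$

*Proof.* Put $k=\ell^{1/2}$ and $B'=Y+\ell^{1/3}$, and define the entire function

$$\eta(z)=\sqrt{k/\pi}\int_{-B'}^{B'}e^{-k(z-s)^2}ds.$$

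For real $x$ we have $0\le\eta(x)\le1$ and $|\eta(x\pm i\pi/2)|\le e^{k\pi^2/4}\eta(x)$. Also $1-\eta(x)\le2e^{-\ell^{7/6}}$ for $|x|\le Y$, and $\eta(x)\le e^{-k(|x|-B')^2}$ for $|x|\ge B'$.

Let $\Psi=\varphi\eta$, and integrate $\Psi(z)\coth(z-y)$ around the strip $|\operatorname{Im}z|\le\pi/2$. The only pole is at $z=y$, and $\coth(x\pm i\pi/2)=\tanh x$. Hence

$$\Psi(y)=\frac1{2\pi i}\int_{\mathbb R}\big[\Psi(s-i\pi/2)-\Psi(s+i\pi/2)\big]\tanh(s-y)\,ds.$$

The bracket is at most $2(|s|+2)\exp(\frac\pi2\ell^{11/12}+\frac{\pi^2}4\ell^{1/2})\eta(s)$. The range $|s|>B$ therefore contributes $\mathsf e$. Substituting $s=-b$ finishes the proof. ∎

### A.2. Approximation by random hidden layers

**Proposition A.3.** *There is $C_0=C_0(m,L,\tau)$ with the following property. Let $\ell^2\le t\le n^C$, put $\mathsf T=\mathsf Mt$, and suppose that $p\ge\mathsf T^{3C_0}$. Let $\mathcal P$ be the space of polynomials of degree at most $K=\lceil Rt^{L+3}\rceil$ in each variable. There is a set $\mathcal G_t$ of hidden weights, with prior probability at least $1-e^{-t}$, on which:*

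*(i) each $\phi_j^{(L)}$ is within $\mathsf e$ in $C^\tau(Q)$ of an element of $\mathcal P$;*

*(ii) for every band-limited $h$ of mass $\|\mu\|$, there is $a_W(h)$ with*

$$|a_W(h)|\le\mathsf T^{C_0}\|\mu\|/\sqrt p,\qquad\|u_{W,a_W(h)}-h\|_{C^\tau(Q)}\le\mathsf e\|\mu\|.$$

*Proof.* **Step 1: holomorphic extension.** We claim that, outside an event of probability $Le^{-2t}$, each $\phi_j^{(k)}$ is holomorphic and bounded by $1$ on $U(\rho_k)$, where $\rho_k=c_kR^{-1}t^{-k/2}$.

Recall that $|\tanh z|\le1$ when $|\operatorname{Im}z|\le\pi/4$. The claim for $k=1$ holds when all first-layer weights are at most $3\sqrt t$ in absolute value.

Suppose that it holds at layer $k$, and condition on the first $k$ layers. A neuron of the next layer is $\tanh(b+g)$, where $g=p^{-1/2}\sum_iw_i\phi_i^{(k)}$. For $z\in U(\rho_k)$, the variable $g(z)$ is a centered Gaussian vector in the plane with $\mathbb E|g(z)|^2\le1$. Thus $\mathbb Ee^{|g(z)|^2/4}\le\sqrt2$. The function $e^{|g|^2/4}$ is plurisubharmonic, so the mean value inequality on polydiscs gives

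$$\mathbb P\Big(\sup_{U(\rho_k/2)}|g|>y\Big)\le C\rho_k^{-2m}e^{-y^2/4}.\tag{A.1}$$

Take $y=4\sqrt t$ and a union bound over the $p$ neurons. Cauchy's estimate bounds $|\nabla g|$ by $C\sqrt t/\rho_k$ on $U(\rho_k/4)$. Since $g$ is real on $Q$, we get $|\operatorname{Im}g|\le\pi/4$ on $U(\rho_{k+1})$. This proves the claim.

By Lemma A.1(i), all neurons of all layers are then within $\mathsf e$ of $\mathcal P$ in $C^\tau(Q)$. So are the real and imaginary parts of $e^{i\omega\cdot x}$ for $|\omega|\le R\ell^{5/4}$. In particular, (i) holds.

**Step 2: a small-ball bound for one neuron.** For a real measure $v$ on $Q$ with $\|v\|\le1$, put

$$S_0(v)=\sup_{|\omega|\le R\ell^{5/4}}|v(e^{i\omega\cdot x})|,\qquad S_k(v)^2=\frac1p\sum_{j=1}^pv(\phi_j^{(k)})^2\quad(k\ge1).$$

Condition on the first $k$ layers, and suppose that they satisfy the claim of Step 1. We show that a neuron $\phi$ of layer $k+1$ satisfies

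$$\mathbb P\big(|v(\phi)|\ge\mathsf T^{-C}S_k(v)-\mathsf e\big)\ge\mathsf T^{-C}.\tag{A.2}$$

Let $k\ge1$ and write $\phi=\tanh(b+g)$ as above. Since $v(g)\sim\mathbf N(0,S_k(v)^2)$, we have $|v(g)|\ge S_k(v)/2$ with probability at least $0.6$. By (A.1), $\sup_Q|g|\le Y:=C\sqrt{\log\mathsf T}$ with probability at least $0.9$. Fix $g$ with both properties, and put $F(b)=v(\tanh(b+g))$. Lemma A.2 with $\varphi(y)=y$ gives

$$S_k(v)\le\mathsf T^C\sup_{|b|\le B}|F(b)|+\mathsf e.$$

The function $F$ is holomorphic and bounded by $1$ for $|\operatorname{Im}b|<\pi/4$. By Lemma A.1(ii), after rescaling, $|F|$ is at least half of this supremum, minus $\mathsf e$, on a subinterval of $[-B,B]$ of length $\mathsf T^{-C}$. The bias $b$ is independent of $g$, and its density on $[-B,B]$ is at least $ce^{-B^2/2}\ge\mathsf T^{-C}$. This proves (A.2) for $k\ge1$.

For $k=0$, put $F(w,b)=v(\tanh(R(w\cdot x+b)))$. Every frequency in $S_0$ has the form $\ell^{11/12}Rw$ with $|w|\le\ell^{1/3}$. Apply Lemma A.2 with $y=Rw\cdot x$, $Y=mR\ell^{1/3}$ and $\kappa=\ell^{11/12}$. This gives $S_0(v)\le\mathsf M^C\sup|F|+\mathsf e$, where the supremum is over the centered cube of half-side $(m+2)\ell^{1/3}$ in $\mathbb R^{m+1}$. The function $F$ is holomorphic and bounded by $1$ when all imaginary parts are below $c/R$. The Gaussian density on the cube is at least $\exp(-C\ell^{2/3})$. Lemma A.1(ii) again gives (A.2).

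**Step 3: uniformity in $v$.** Let $D=\dim\mathcal P\le\mathsf T^C$. View the measures with $\|v\|\le1$ as functionals on $(\mathcal P,\|\cdot\|_{C(Q)})$. They have a deterministic $e^{-\ell^2}$-net with at most $e^{2D\ell^2}$ elements.

Given the earlier layers, the neurons of layer $k+1$ are independent. By Chernoff's bound, for every $v$ in the net, at least $p\mathsf T^{-C}/2$ of them satisfy the event in (A.2). The exceptional probability is at most $\exp(2D\ell^2-p\mathsf T^{-C}/8)$, which is below $e^{-2t}$ if $C_0$ is large. Thus $S_k(v)\le\mathsf T^CS_{k+1}(v)+\mathsf e$ on the net.

By Step 1, replacing any $v$ by its nearest net point changes each $S_k$ by at most $\mathsf e$. Iterating over the layers, we obtain, with probability at least $1-2Le^{-2t}\ge1-e^{-t}$,

$$S_0(v)\le\mathsf T^{C_0}S_L(v)+\mathsf e\|v\|\quad\text{for all }v.\tag{A.3}$$

**Step 4: duality.** Let $h$ have mass at most $1$, so that $v(h)\le S_0(v)$. The right side of (A.3) is the support function of the closed convex set

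$$\{u_{W,a}:a_0=0,\ |a|\le\mathsf T^{C_0}/\sqrt p\}+\{h':\|h'\|_{C(Q)}\le\mathsf e\}.$$

By the Hahn–Banach theorem, $h$ belongs to this set. We take $a_W(h)$ of least norm, which is a measurable choice. The error $u_{W,a_W(h)}-h$ is at most $\mathsf e$ uniformly, and it is within $\mathsf e$ of $\mathcal P$ in $C^\tau(Q)$. Markov's inequality shows that its $C^\tau(Q)$ norm is at most $\mathsf e$. ∎

### A.3. Lower bound on the normalizing constant

**Lemma A.4.** *There is $C_1=C_1(m,L)\ge3$ such that, with $t=R^m\ell^{C_1}$ and $p\ge(\mathsf Mt)^{3C_0}$, the following holds. For $W\in\mathcal G_{\ell^2}$, the set*

$$A_W=\{\alpha:\|u_{W,\alpha}\|_{\mathcal X}\le n^{-2},\ |\alpha|\le3\sqrt p\}$$

*has standard Gaussian measure at least $e^{-t/4}$.*

*Proof.* By Proposition A.3(i) at level $\ell^2$, the map $\alpha\mapsto u_{W,\alpha}$ is within $\mathsf e$ of a linear map of rank $D_0\le(3R\ell^{2L+6})^m$. By Cauchy's estimates, the norm of that map is at most a power of $n$. So $A_W$ contains every $\alpha$ whose component in the kernel has length at most $2\sqrt p$ and whose orthogonal component has length at most $n^{-C}$. This event has probability at least $\frac12(cn^{-C}/\sqrt{D_0})^{D_0}\ge e^{-D_0\ell^2}$. ∎

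From now on, $t=R^m\ell^{C_1}$, and $\mathcal P$, $D=\dim\mathcal P$ and $a_W(\cdot)$ refer to this value of $t$. For $W\in\mathcal G_t$, let $a_W^\star$ be the vector associated with the band-limited approximation of $u_\star$. Then $\|u_{W,a_W^\star}-u_\star\|_{\mathcal X}\le Cn^{-2}$ and $|a_W^\star|\le1$. Put

$$\mathrm{LR}(h)=\exp\Big(\frac1\sigma\sum_i\xi_ih(s_i)-\frac n{2\sigma^2}\mathbb P_nh^2\Big).$$

The posterior has density proportional to $\mathrm{LR}(u_{W,a}-u_\star)e^{-\lambda|\mathcal R|^2/2}$ with respect to $\Pi_0$. Restrict its integral to

$$W\in\mathcal G_t\cap\mathcal G_{\ell^2},\qquad a\in a_W^\star+A_W,\qquad|\theta-\theta_\star|\le n^{-2}.$$

Since $A_W$ is symmetric, translation by $a_W^\star$ reduces its Gaussian measure by a factor of at most $e^{1/2}$. If $\sum_i|\xi_i|\le n$ and $\lambda\le n^2$, the integrand is bounded below on this set. Hence, with probability tending to one,

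$$\int\mathrm{LR}(u_{W,a}-u_\star)\,e^{-\lambda|\mathcal R|^2/2}\,d\Pi_0\ge e^{-t/2}.\tag{A.4}$$

Because $\mathbb E\,\mathrm{LR}(h)=1$, the usual remaining-mass argument [8, Chapter 8] shows that each of the following has posterior probability $o_P(1)$:

- a deterministic set of prior probability $O(e^{-t})$;
- the set where $\lambda|\mathcal R|^2>2t$;
- the set where $\mathrm{LR}(u_{W,a}-u_\star)\le e^{-t}$.

### A.4. Reduction to a mixture of Gaussian models

We now assume H2. Choose $r_0$ so small that each of the finitely many powers $\mathsf M^C$ appearing below is at most $n^{\epsilon/10}$, and that $p\ge(\mathsf Mt)^{3C_0}$.

For $W\in\mathcal G_t$, write $a=a_W^\star+\alpha$ and $\theta=\theta_\star+\delta$. Let $h_\alpha\in\mathcal P$ be obtained from $u_{W,\alpha}$ by replacing each last-layer neuron with its polynomial approximation. It is linear in $\alpha$ and depends on $W$. Define

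$$\widetilde\Pi(dW,d\alpha,d\delta)\propto\mathbf 1_{\mathcal G_t}(W)\,\mathrm{LR}(h_\alpha)\exp\Big(-\frac\lambda2|\mathcal Lh_\alpha+G\delta|^2-\frac{|\alpha|^2+|\delta|^2}2\Big)\Pi_0(dW)\,d\alpha\,d\delta.$$

**Lemma A.5.** *The total variation distance between $\widetilde\Pi$ and the posterior, in these coordinates, tends to zero in probability. This also holds for the collocation posterior.*

*Proof.* The domain satisfies a uniform cone condition. Markov's inequality for convex bodies [16] therefore gives $\|\nabla h\|_{L^\infty(\Omega)}\le CK^2\|h\|_{L^\infty(\Omega)}$ for $h\in\mathcal P$. It follows that $|h|$ exceeds half its maximum on a set of volume $cK^{-2m}$, and so

$$\|h\|_{\mathcal X}\le\mathsf M^C|h|_2\qquad(h\in\mathcal P).\tag{A.5}$$

Let $(P_j)$ be an orthonormal basis of $\mathcal P$ in $L^2(\nu)$. By (A.5), its empirical Gram matrix differs from the identity by $O_P(\mathsf M^Cn^{-1/2})$. Let $\xi_{\mathcal P}$ be the projection of $\xi$ onto $\{(h(s_i))_i:h\in\mathcal P\}$. With probability tending to one,

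$$\tfrac12|h|_2^2\le\mathbb P_nh^2\le2|h|_2^2\ \text{ on }\mathcal P,\qquad|\xi_{\mathcal P}|^2\le2D,\qquad\sum_i|\xi_i|\le n.\tag{A.6}$$

We work on this event.

*Localization.* We claim that, for a suitable $C$, both measures give probability $1-o_P(1)$ to the set $\mathcal S$ defined by $W\in\mathcal G_t$ and

$$|\alpha|\le p,\qquad|a_W^\star\cdot\alpha|\le\mathsf M^Cn^{-\epsilon/2},\qquad\|h_\alpha\|_{\mathcal X}\le\mathsf M^Cn^{-1/2},$$

$$|\delta|\le\mathsf M^C(n\wedge\lambda)^{-1/2},\qquad|\mathcal Lh_\alpha+G\delta|\le\mathsf M^C\lambda^{-1/2}.$$

Consider the posterior first. By Section A.3, we may assume that $W\in\mathcal G_t$, $|a|\le p/2$, $|a_W^\star\cdot a|\le\sqrt{2t}\,|a_W^\star|$ and $\lambda|\mathcal R|^2\le2t$. Since $|a_W^\star|\le\mathsf M^Cn^{-\epsilon/2}$, the first two bounds follow.

Put $h=u_{W,a}-u_\star$. Then $\|h-h_\alpha\|_{\mathcal X}\le Cn^{-2}$, and

$$\log\mathrm{LR}(h_\alpha)\le|\xi_{\mathcal P}|^2-\frac n{4\sigma^2}\mathbb P_nh_\alpha^2.$$

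Thus $\mathrm{LR}(h)\le e^{-t}$ unless $n\mathbb P_nh_\alpha^2\le C(D+t)$. Together with (A.5) and (A.6), this gives the third bound.

The residual is affine in $\theta$. For $\|h\|_{\mathcal X}\le1$ and all $\delta$, Taylor's formula gives

$$\|\mathcal R(\theta,u_\star+h)-\mathcal Lh-G\delta\|_\infty\le C\big(\|h\|_{\mathcal X}^2+|\delta|\,\|h\|_{\mathcal X}\big).\tag{A.7}$$

Since $|G\delta|\ge c|\delta|$, we obtain $|\delta|\le C(|\mathcal R|+\|h\|_{\mathcal X})$, which is the fourth bound. Substituting it into (A.7) and using $\lambda\le n^{2-\epsilon}$ gives

$$\sqrt\lambda\,\|\mathcal R-\mathcal Lh_\alpha-G\delta\|_\infty\le\mathsf M^C\big(\sqrt\lambda/n+n^{-1/2}\big)\le\mathsf M^Cn^{-\epsilon/2}.\tag{A.8}$$

The fifth bound follows.

The same argument applies to $\widetilde\Pi$, with a linear residual and standard normal priors on $\alpha$ and $\delta$. Its normalizing constant satisfies (A.4), as one sees by restricting to $W\in\mathcal G_t\cap\mathcal G_{\ell^2}$, $\alpha\in A_W$ and $|\delta|\le n^{-2}$.

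*Comparison.* Uniformly on $\mathcal S$, the two log-likelihoods differ by $o(1)$. By (A.8), so do the two penalties. The two log-priors differ by

$$-a_W^\star\cdot\alpha-\tfrac12|a_W^\star|^2-\theta_\star\cdot\delta-\tfrac12|\theta_\star|^2=-\tfrac12|\theta_\star|^2+o(1).$$

The unnormalized densities are thus asymptotically proportional on $\mathcal S$, which proves the first assertion.

*Collocation.* Let $|\cdot|_N$ be the empirical residual norm. The bounds (A.4), (A.7) and (A.8) use only supremum norms, and $|G\delta|_N\ge c|\delta|$ with probability tending to one. So the first four bounds defining $\mathcal S$ hold as before, and the fifth holds in $|\cdot|_N$.

The functions $\mathcal LP_j$ and $Ge_j$ are bounded by $\mathsf M^C$. Their empirical and population Gram matrices differ by $O_P(\mathsf M^CN^{-1/2})$. Under the first four bounds, therefore,

$$\lambda\big|\,|\mathcal Lh_\alpha+G\delta|_N^2-|\mathcal Lh_\alpha+G\delta|^2\big|=O_P\Big(\frac{\mathsf M^C\lambda}{(n\wedge\lambda)\sqrt N}\Big)=o_P(1)$$

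uniformly. This gives the fifth bound and the comparison of the penalties. ∎

### A.5. A comparison inequality for Gaussian mixtures

The posterior law of $W$ depends on the noise and could in principle align with it. The next lemma controls this dependence.

**Lemma A.6.** *Let $\pi$ be a probability measure. Let $p_W$ be the density of $\mathbf N(0,\mathrm{Id}+C_W)$ on $\mathbb R^n$, where $C_W\succeq0$, and put $\bar p=\int p_W\,\pi(dW)$. Draw $y\sim\mathbf N(0,\mathrm{Id})$, and then draw $W$ from $p_W(y)\pi(dW)/\bar p(y)$. Then, almost surely,*

$$\mathbb E[yy^{\mathsf T}\mid W]\preceq\mathrm{Id}+C_W.$$

*Proof.* Let $p_0$ be the standard normal density. Each ratio $p_W/p_0$ is even and log-convex. By Hölder's inequality, so is $\bar p/p_0$.

Given $W$, the density of $y$ is proportional to $p_W\,p_0/\bar p$. It therefore has the form $e^{-U}$, with $U$ smooth and even and $\nabla^2U\succeq(\mathrm{Id}+C_W)^{-1}$. Its mean is zero. The Brascamp–Lieb inequality [4, Theorem 4.1] states that $\operatorname{Var}F\le\mathbb E[\nabla F^{\mathsf T}(\nabla^2U)^{-1}\nabla F]$ under such a density. Apply it to linear functions $F$. ∎

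### A.6. Finishing the proof

Condition on a design for which the first part of (A.6) holds. Put $M_W(\alpha,\delta)=\mathcal Lh_\alpha+G\delta$. Consider the following auxiliary Bayesian model:

1. Draw $W$ from $\pi(dW)\propto\mathbf 1_{\mathcal G_t}(W)\det(\mathrm{Id}+\lambda M_W^*M_W)^{-1/2}\Pi_0(dW)$.
2. Draw $(\alpha,\delta)$ from the centered Gaussian law with precision $\mathrm{Id}+\lambda M_W^*M_W$.
3. Observe $y_i=h_\alpha(s_i)/\sigma+\xi_i'$, with independent standard normal $\xi_i'$.

The measure $\widetilde\Pi$ is the posterior of this model at $y=\xi$. Given $W$ and $y$, the law of $\delta$ is $\mathbf N(m_W(y),V_W)$. Here $m_W$ is linear, and

$$v^{\mathsf T}V_W^{-1}v=\min_\alpha\Big\{|v|^2+|\alpha|^2+\frac n{\sigma^2}\mathbb P_nh_\alpha^2+\lambda|\mathcal Lh_\alpha+Gv|^2\Big\}.\tag{A.9}$$

Set $(\kappa,\Lambda)=(\lambda,\Sigma_\star)$ in case (a), and $(\kappa,\Lambda)=(n,I_\gamma)$ in cases (b) and (c).

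**Step 1: a lower bound on $V_W$.** We claim that, uniformly over $W\in\mathcal G_t$,

$$\kappa V_W\succeq\Lambda^{-1}-o_P(1)\,\mathrm{Id}.\tag{A.10}$$

In case (a), take $\alpha=0$ in (A.9).

In case (b), choose $h_j\in C_c^\infty(\mathbb R^m)$ that nearly attain (2.1) at $v=e_j$. Proposition A.3 gives $\alpha_j$ with $|\alpha_j|\le1$ and $\|h_{\alpha_j}-h_j\|_{\mathcal X}=o(1)$, uniformly in $W$. Insert $\alpha=\sum_jv_j\alpha_j$ in (A.9), divide by $n$, and use the law of large numbers. Since the $h_j$ can be taken arbitrarily close to optimal, (A.10) follows.

In case (c), do the same with $h_j=\psi_j$. The approximation error is now $O(n^{-2})$, so the last term of (A.9) is $O(\lambda n^{-4}|v|^2)$.

**Step 2: a linear estimator.** Suppose that $\chi'\in\mathbb H^d$ and $g\in L^2(\nu)^d$ do not depend on $n$ and satisfy

$$\delta=\langle\chi',\mathcal Lh+G\delta\rangle+\langle g,h\rangle\qquad\text{for all }h\in\mathcal X,\ \delta\in\mathbb R^d.\tag{A.11}$$

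In cases (b) and (c), (2.2) lets us take $\chi'=I_\gamma^{-1}\chi$ and $g=\sigma^{-2}I_\gamma^{-1}\psi$. In case (a), choose $\zeta\in C_c^\infty(\Omega)^d$ close to $\mathcal H_1u_\star$ in $L^2$. With $Z=\langle\zeta,\mathcal H_1u_\star\rangle$, take $\chi'=Z^{-1}(\zeta,0)$ and $g=-Z^{-1}\mathcal L^*\zeta$. Then $\langle\chi',\chi'\rangle$ is as close to $\Sigma_\star^{-1}$ as we wish.

Let $g^\circ\in\mathcal P^d$ solve $\mathbb P_n(g^\circ h)=(\nu-\mathbb P_n)(gh)$ for all $h\in\mathcal P$. By (A.5) and (A.6),

$$\mathbb P_n|g^\circ|^2\le2\sum_j|(\nu-\mathbb P_n)(gP_j)|^2=O_P(\mathsf M^C/n)=o_P(1).$$

Put $\tilde g=g+g^\circ$ and $\Delta(y)=(\sigma/n)\sum_i\tilde g(s_i)y_i$. Since $\mathbb P_n(\tilde gh_\alpha)=\langle g,h_\alpha\rangle$, identity (A.11) gives, in the auxiliary model,

$$\delta-\Delta(y)=\langle\chi',M_W(\alpha,\delta)\rangle-\frac\sigma n\sum_i\tilde g(s_i)\xi_i'.$$

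The two terms are independent, and $M_W(\mathrm{Id}+\lambda M_W^*M_W)^{-1}M_W^*\preceq\lambda^{-1}\mathrm{Id}$. So, given any $W$, the covariance of $\delta-\Delta(y)$ is at most

$$U_n=\lambda^{-1}\langle\chi',\chi'\rangle+\sigma^2n^{-1}\mathbb P_n(\tilde g\tilde g^{\mathsf T}).$$

Fix $\eta>0$. By (2.2) in cases (b) and (c), and by the choice of $\zeta$ in case (a),

$$\kappa U_n\preceq\Lambda^{-1}+(\eta+o_P(1))\mathrm{Id}.\tag{A.12}$$

**Step 3: conclusion.** Given $W$, the error $\delta-m_W(y)$ is independent of $y$ in the auxiliary model. Hence, in that model,

$$0\preceq\operatorname{Cov}\big(m_W(y)-\Delta(y)\mid W\big)\preceq U_n-V_W.\tag{A.13}$$

By (A.10), (A.12) and (A.13), $\|\kappa V_W-\Lambda^{-1}\|_{\rm op}\le\eta+o_P(1)$ uniformly in $W$. Also $\kappa\operatorname{tr}(U_n-V_W)\le d\eta+o_P(1)$ uniformly in $W$.

The map $m_W-\Delta$ is linear. Lemma A.6 therefore transfers the bound (A.13) to the actual experiment, in which $y=\xi$ and $W$ is drawn from $\widetilde\Pi$:

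$$\kappa\,\mathbb E\Big[\int|m_W(\xi)-\Delta(\xi)|^2\,\widetilde\Pi(dW)\ \Big|\ s_1,\dots,s_n\Big]\le d\eta+o_P(1).$$

The total variation distance between $\mathbf N(x,V)$ and $\mathbf N(x',\Lambda^{-1}/\kappa)$ is at most $C(\sqrt\kappa|x-x'|+\|\kappa V-\Lambda^{-1}\|_{\rm op})$. By convexity, the distance between the $\delta$-marginal of $\widetilde\Pi$ and $\mathbf N(\Delta(\xi),\Lambda^{-1}/\kappa)$ has expectation at most $C\sqrt\eta+o(1)$, for $\eta\le1$.

In cases (b) and (c), $\Delta(\xi)=\hat\theta_\gamma-\theta_\star+o_P(n^{-1/2})$. In case (a), $\Delta(\xi)=O_P(n^{-1/2})=o_P(\lambda^{-1/2})$. Let $\eta\to0$ and apply Lemma A.5. ∎

## Appendix B. Proof of Theorem 3.1

Here $t=R\ell^{C_1}$. Put $\varrho=\sqrt{t/n}$, which tends to zero. Choose $b_0$ so large that Section A.3 applies and $|a_W(h)|\le n^{-1}$ for every $h$ of bounded mass.

Write $u=u_{W,a}$, $h=u-u_\star$, $\delta=\theta-1$ and $I=I_\gamma$. Let $\|\cdot\|$ be the $H^2(0,1)$ norm, and let $\mathcal R_1=\theta u''+2$ be the interior residual. We have

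$$\mathcal Lh=(h'',h(0),h(1)),\qquad G=(-2,0,0),\qquad\mathcal R=\mathcal Lh+G\delta+(\delta h'',0,0).$$

Since $|\mathcal Lh|$ is equivalent to $\|h\|$, the function $\psi$ is the minimizer of (2.1) over $H^2$, and $\chi=\gamma(\mathcal L\psi+G)$. The Euler equation is $\gamma\psi''''+\sigma^{-2}\psi=0$, so $\psi$ is entire and hence admissible. For $W\in\mathcal G_t$ there is thus $a^\psi_W$ with $|a_W^\psi|\le n^{-1}$ and $\|u_{W,a_W^\psi}-\psi\|_{\mathcal X}\le Cn^{-2}$.

### B.1. Localization

By Section A.3, we may assume that $|\mathcal R|\le C\varrho$. Write $u=u_\star/\theta+e$. Then $e''=\mathcal R_1/\theta$, and $e$ has the same boundary values as $u$. Hence $\|e\|\le C\varrho(2+|\theta^{-1}-1|)$. Since $h=(\theta^{-1}-1)u_\star+e$, we deduce

$$|\theta^{-1}-1|+\|h\|\le C(|h|_2+\varrho).$$

The functionals $Z_n(h)=n^{-1/2}\sum_i\xi_ih(s_i)$ and $\sqrt n(\mathbb P_n-\nu)$ have bounded second moments in the dual of the algebra $H^1(0,1)$. Therefore, uniformly in $h$,

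$$\log\mathrm{LR}(h)\le O_P(\sqrt n)\big(\|h\|+\|h\|^2\big)-\frac{n|h|_2^2}{2\sigma^2}.$$

With probability tending to one, this is below $-t$ whenever $|\mathcal R|\le C\varrho$ and $|h|_2\ge C'\varrho$, for a large constant $C'$. Consequently, for a large constant $A$, the posterior concentrates on

$$\mathcal S_A=\{W\in\mathcal G_t,\ |\delta|+\|h\|\le A\varrho,\ |a\cdot a_W^\psi|\le A\}.$$

### B.2. Change of measure

Put $T=\sqrt n\,\delta$, $\hat T=\sqrt n(\hat\theta_\gamma-1)=Z_n(\psi)/(\sigma I)$ and $\mathcal E=\lambda|\mathcal R_1|_2^2$. For fixed $s\in\mathbb R$, consider the translation

$$(\theta,a)\mapsto(\theta+s/\sqrt n,\ a+sa_W^\psi/\sqrt n).$$

Let $\Lambda_s$ be the resulting change in the log posterior density. All estimates below are uniform on $\mathcal S_{2A}$.

The log-prior changes by $o(1)$. The log-likelihood changes by

$$sI\hat T-s\sqrt n\,\sigma^{-2}\langle\psi,h\rangle-\tfrac12s^2J_\gamma+o_P(1).$$

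By (2.2),

$$-\sqrt n\,\sigma^{-2}\langle\psi,h\rangle=\sqrt n\langle\chi,\mathcal Lh\rangle=\sqrt n\langle\chi,\mathcal R\rangle-IT+O(\varrho|T|).$$

The residual changes by

$$\frac s{\sqrt n}\Big(\frac\chi\gamma+(h''+\delta\psi'',0,0)+O(n^{-1/2})\Big).$$

Since $h''=\mathcal R_1-\delta u''$, the term $-\lambda|\mathcal R|^2/2$ changes by

$$-s\sqrt n\langle\chi,\mathcal R\rangle-\frac{s\mathcal E}{\sqrt n}-\frac{s^2|\chi|^2}{2\gamma}+O(\varrho|T|)+o(1).$$

The terms containing $\langle\chi,\mathcal R\rangle$ cancel, and we obtain

$$\Lambda_s=-s\Big(I(T-\hat T)+\frac{\mathcal E}{\sqrt n}\Big)-\frac{s^2I}2+O(\varrho|T|)+o_P(1).\tag{B.1}$$

The translate of $\mathcal S_{2A}$ contains $\mathcal S_A$. Hence

$$1-o_P(1)\le\int_{\mathcal S_{2A}}e^{\Lambda_s}\,d\Pi(\cdot\mid\mathcal D)\le1.\tag{B.2}$$

### B.3. The case $r<1/2$

On $\mathcal S_{2A}$, both $\mathcal E/\sqrt n$ and $\varrho|T|$ are $O(t/\sqrt n)=o(1)$. By (B.1) and (B.2), the localized posterior Laplace transform of $T-\hat T$ converges in probability to that of $\mathbf N(0,I^{-1})$. This gives weak convergence in probability.

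Given $(W,a)$, the variable $T$ is Gaussian with variance $n/(1+\lambda|u''|_2^2)$. This variance is bounded below outside a set of posterior probability $o_P(1)$. Convolving the law of $T-\hat T$ with $\mathbf N(0,\eta^2)$ therefore changes it by at most $C\eta+o_P(1)$ in total variation. For fixed $\eta$, the convolved laws converge in total variation. Letting $\eta\to0$ proves (a).

### B.4. The case $r>1/2$

Apply Markov's inequality to (B.2) with $s=\pm1$. With posterior probability $1-o_P(1)$,

$$\big|I(T-\hat T)+\mathcal E/\sqrt n\big|\le C\varrho|T|+2\ell.\tag{B.3}$$

We already know that $\mathcal E\le Ct$. It remains to show that $\mathcal E\ge cR$. Then $\mathcal E/\sqrt n\gg\ell$, so (B.3) gives $\delta=-(1+o(1))\mathcal E/(nI)$, which proves (b).

Let $k_0=\lfloor R\rfloor$. For $k\le k_0$, put $h_k=\sqrt2\sin(\pi kx)/(\pi k)^2$ and $\alpha_k=a_W(h_k)$. These functions are band-limited, and their second derivatives are orthonormal. For $v\in\mathbb R^{k_0}$ and $\alpha(v)=\sum_kv_k\alpha_k$, Proposition A.3 gives

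$$\tfrac12|v|\le|u''_{W,\alpha(v)}|_2\le2|v|,\qquad\|u_{W,\alpha(v)}\|_{C[0,1]}\le C|v|,\qquad|\alpha(v)|\le|v|.$$

Condition on $W\in\mathcal G_t$, on $\theta\in[1/2,2]$, and on the component of $a$ orthogonal to the $\alpha_k$. The remaining coordinate $v$ has a Gaussian posterior with precision at most $Cn\,\mathrm{Id}$. Its density is therefore at most $(Cn)^{k_0/2}$.

The set of $v$ for which $\mathcal E\le\eta k_0$ has diameter at most $C\sqrt{\eta k_0/n}$, and hence volume at most $(C\eta/n)^{k_0/2}$. Its conditional probability is at most $(C\eta)^{k_0/2}$, which tends to zero for small fixed $\eta$. ∎
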